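\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\wc}{\rightharpoonup}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\newcommand{\NE}{\textup{($\sharp$)}}
\newcommand{\WC}{\textup{($\flat$)}}
\newcommand{\LN}{\textup{($\natural$)}}

\begin{document}

\title[Non-expansiveness at small residuals]{Weak convergence of fixed point iterations\\ under non-expansiveness at small residuals}
\author{Claude}
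\date{Autonomous unpublished manuscript}

\subjclass[2020]{47H09, 47H10, 47J26}
\keywords{Fixed point iterations, weak convergence, Opial spaces, locally non-expansive mappings, resolvents}

\begin{abstract}
A recent theorem of Wihler gives the weak convergence of averaged fixed point iterations in Opial spaces under three hypotheses: a bound along approximate orbits, weak sequential non-expansiveness, and the convergence of the distances from the iterates to every fixed point. We prove that, for continuous self-maps, the first hypothesis alone is sufficient. This follows from a local version of Opial's theorem, in which non-expansiveness is required only on small balls around points of small residual, and in which no uniform convexity is needed. The main tool is a branch of the resolvent that is globally non-expansive and remains so when composed with the iteration. Examples show that neither continuity nor the self-map property can be omitted.
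\end{abstract}

\maketitle

\section{Fixed point iterations without global Lipschitz bounds}

Let $\M$ be a non-empty, closed and convex subset of a real Banach space $\X$, and let $f:\M\to\X$. A standard way to approach the set $\Fix(f)$ of solutions of $f(x)=x$ is to pick $x_0\in\M$ and $\tau\in[0,1)$, and to compute
\begin{equation}\label{eq:it}
x_{n+1}=g_\tau(x_n),\qquad g_\tau(x):=\tau x+(1-\tau)f(x).
\end{equation}
For $\tau=0$ this is the Picard iteration, and for $\tau>0$ the averaged (or modified successive) iteration. We write $\Sigma_\tau(x_0)=\{x_n\}_{n\ge0}$ for the orbit, and use the notation
\[
r(x):=\norm{f(x)-x},\qquad B(x,t):=\{y\in\M:\norm{y-x}\le t\}.
\]
The orbit is \emph{asymptotically regular} if $\norm{x_{n+1}-x_n}\to0$, that is, if the \emph{residuals} $r(x_n)$ tend to zero. For a sequence $\Sigma=\{x_n\}_n$, let $\Lambda(\Sigma)$ be the set of all $z\in\X$ for which $\lim_n\norm{x_n-z}$ exists. Three kinds of assumptions on $f$ have been used in the study of \eqref{eq:it}, and we review them in turn.

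\subsection*{I. Global conditions}
Recall that $\X$ is an \emph{Opial space} if $y_n\wc y$ implies
\begin{equation}\label{eq:Opial}
\liminf_{n\to\infty}\norm{y_n-y}<\liminf_{n\to\infty}\norm{y_n-z}\qquad\forall z\ne y.
\end{equation}
Suppose that $\M$ is weakly compact and that $f:\M\to\M$ is non-expansive, i.e., $1$-Lipschitz. Then the orbits are asymptotically regular for $\tau>0$, and asymptotically regular orbits converge weakly to fixed points if $\X$ is an Opial space; see Opial~\cite{Op}, Ishikawa~\cite{Is}, and Edelstein and O'Brien~\cite{EO}. Reich~\cite{Re} treated uniformly convex spaces with a Fr\'echet differentiable norm, such as $L^p$ for $1<p<\infty$. We call $\X$ \emph{admissible} if it belongs to one of these two classes.

\subsection*{II. Asymptotic conditions}
For bounded $\M$, of diameter $d_\M>0$, Wihler~\cite{Wi} introduced the following two substitutes for non-expansiveness. We state the second one in contrapositive form.
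\begin{itemize}
\item[\NE] If $y_n\wc y$ in $\M$, then $\liminf_n\norm{f(y_n)-f(y)}\le\liminf_n\norm{y_n-y}$.
\item[\WC] There is $\delta\in(0,1)$ such that every sequence $\{y_n\}_n\subset\M$ with
\[
\limsup_{n\to\infty}\norm{y_{n+1}-f(y_n)}\le\delta d_\M,\qquad\limsup_{n\to\infty}\norm{y_{n+1}-y_n}>0
\]
satisfies
\begin{equation}\label{eq:flat}
\limsup_{n\to\infty}\norm{f(y_{n+1})-f(y_n)}\le\limsup_{n\to\infty}\norm{y_{n+1}-y_n}.
\end{equation}
\end{itemize}
In a reflexive Opial space, \cite[Thm.~4.1]{Wi} states that an orbit in $\M$, with $\tau\in(0,\delta]$, converges weakly to a fixed point provided that $f$ satisfies \WC, that $g_\tau$ satisfies \NE, and that
\begin{equation}\label{eq:key}
\Fix(f)\subset\Lambda(\Sigma_\tau(x_0)).
\end{equation}
For $\tau=0$, asymptotic regularity takes the place of \WC\ \cite[Thm.~3.6]{Wi}. Moreover, self-maps with both \NE\ and \WC\ have fixed points \cite[Thm.~2.2]{Wi}. Hypothesis \eqref{eq:key} is hard to check in advance, since it concerns the unknown solutions and the long-time behavior of the orbit.

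Note that \NE\ implies continuity, as one sees by applying it to all subsequences of a norm convergent sequence. (The example to the contrary in \cite[\S1]{Wi} tests only sequences on the unit sphere.) In particular, $f$ is continuous whenever $g_\tau$ satisfies \NE.

\subsection*{III. Local conditions}
Mappings that are locally non-expansive on a non-convex open set were studied by Kirk~\cite{Ki79}, Kirk and Morales~\cite{KM}, and Bruck, Kirk and Reich~\cite{BKR}; see also~\cite{Su}. Morales~\cite{Mo} obtained the existence of fixed points without uniform convexity. To our knowledge, however, the weak convergence theorems in this line of work all assume it. We shall work with the following local condition.
\begin{itemize}
\item[\LN] There is $\rho>0$ such that $f$ is non-expansive on $B(x,\rho)$ for every $x\in\M$ with $r(x)\le\rho$.
\end{itemize}
Outside these balls, whose union need not be convex, $f$ is arbitrary.

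\subsection*{Aim of the paper}
Our main result, Theorem~\ref{thm:main}, shows that for continuous self-maps \emph{both \NE\ and \eqref{eq:key} can be deleted from \cite[Thm.~4.1]{Wi}}. The conclusion holds in every admissible space, and \eqref{eq:key} is a consequence of \WC\ in every Banach space. The proof rests on Theorem~\ref{thm:local}, which gives weak convergence under \LN, including for $\tau=0$. The same theorem removes uniform convexity from the setting of {\bfseries III.}\ in Opial spaces (Corollary~\ref{cor:Kirk}).

In \cite[Thm.~4.1]{Wi}, the mapping may take values outside $\M$. In that case the two hypotheses can still be deleted in uniformly convex Opial spaces, but \eqref{eq:key} cannot be deleted in general (Example~\ref{ex:nonself}). Along the way, we also remove \WC\ from \cite[Thm.~2.2]{Wi}, and we weaken the asymptotic regularity in \cite[Thm.~3.6]{Wi} to a necessary and sufficient condition; see Theorem~\ref{thm:ex} and Proposition~\ref{prop:war}.

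\section{Resolvents and existence of fixed points}

For $\lambda\ge1$, consider the mapping
\[
\Phi:\M\to\X,\qquad\Phi(x):=x+\lambda(x-f(x)).
\]
If $f$ is a non-expansive self-map, the inverse of $\Phi$ is the usual resolvent of $I-f$. Under \LN\ we construct a branch of it by continuation. The inversion of local expansions is a classical tool for locally accretive operators, cf.~\cite{Ki83,Mo}. We repeatedly use that a locally non-expansive mapping on a convex set is non-expansive, which follows by subdividing segments.

\begin{lemma}\label{lem:loc}
Let $f:\M\to\M$ satisfy \LN, and let $r(x)\le\rho$.
\begin{enumerate}[\upshape(a)]
\item For $y,y'\in B(x,\rho)$ we have $\norm{y-y'}\le\norm{\Phi(y)-\Phi(y')}$.
\item If $z\in\M$ and $t:=\norm{z-\Phi(x)}\le\rho$, then $\Phi(y)=z$ for some $y\in B(x,t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from
\[
\norm{\Phi(y)-\Phi(y')}\ge(1+\lambda)\norm{y-y'}-\lambda\norm{f(y)-f(y')}.
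\]
For (b), let $h(y):=(z+\lambda f(y))/(1+\lambda)\in\M$. This mapping is a contraction on $B(x,t)$ with constant $\lambda/(1+\lambda)$, and $\norm{h(x)-x}=t/(1+\lambda)$. Hence it maps $B(x,t)$ into itself, and its fixed point solves $\Phi(y)=z$.
\end{proof}

\begin{proposition}\label{prop:J}
Let $f:\M\to\M$ satisfy \LN, let $\K\subset\M$ be a convex set of diameter $d<\infty$, and put $\lambda:=1+2d/\rho$. If $a\in\K$ and $\lambda r(a)\le\rho$, then there is a non-expansive mapping $J:\K\to\M$ with $\norm{J(a)-a}\le\lambda r(a)$ and
\begin{equation}\label{eq:J}
\Phi(J(z))=z,\qquad r(J(z))\le\rho\qquad\forall z\in\K.
\end{equation}
Moreover, $\Fix(J)\subset\Fix(f)$, and every $z\in\K$ with $r(z)\le\rho$ satisfies
\begin{equation}\label{eq:gap}
\norm{J(z)-z}\le\rho\quad\Longrightarrow\quad\norm{J(z)-z}\le\lambda r(z).
\end{equation}
\end{proposition}

\begin{proof}
We define $J$ inductively on the convex sets $\K_m:=\K\cap B(a,m\rho/4)$. On $\K_0=\{a\}$, we use Lemma~\ref{lem:loc}(b) with $x=z=a$.

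Suppose that $J$ is non-expansive on $\K_m$, with $\Phi\circ J=I$. For $z\in\K_m$,
\[
\lambda r(J(z))=\norm{z-J(z)}\le2\norm{z-a}+\norm{a-J(a)}\le2d+\rho=\lambda\rho,
\]
so \eqref{eq:J} holds on $\K_m$. Given $z\in\K_{m+1}$, choose $z'\in\K_m$ on the segment $[a,z]$ with $\norm{z-z'}\le\rho/4$, taking $z'=z$ if $z\in\K_m$. Lemma~\ref{lem:loc}(b), with $x=J(z')$, provides a point
\[
J(z)\in B(J(z'),\norm{z-z'})\qquad\text{with}\qquad\Phi(J(z))=z.
\]
This extends $J$ to $\K_{m+1}$. If $z_1,z_2\in\K_{m+1}$ and $\norm{z_1-z_2}\le\rho/4$, then
\[
\norm{J(z_2)-J(z_1')}\le\rho/4+\norm{z_2'-z_1'}\le\rho.
\]
Thus $J(z_1)$ and $J(z_2)$ both lie in $B(J(z_1'),\rho)$, and Lemma~\ref{lem:loc}(a) gives $\norm{J(z_1)-J(z_2)}\le\norm{z_1-z_2}$. By convexity, $J$ is non-expansive on $\K_{m+1}$. After finitely many steps we have $\K_m=\K$.

The identity $\lambda r(J(z))=\norm{z-J(z)}$ shows that $\Fix(J)\subset\Fix(f)$. Finally, \eqref{eq:gap} is Lemma~\ref{lem:loc}(a) with $x=y'=z$ and $y=J(z)$.
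\end{proof}

For $\K=\M$, the proposition reduces the existence of fixed points to the non-expansive case. We shall see in \S\ref{sc:av} that it applies to continuous self-maps with \WC. Condition \NE\ is also sufficient on its own, by an adaptation of Darbo's argument~\cite{Da}.

\begin{theorem}\label{thm:ex}
If $\X$ is an Opial space and $\M$ is weakly compact, then every $f:\M\to\M$ with \NE\ has a fixed point.
\end{theorem}

\begin{proof}
Since $f$ is continuous, the smallest closed convex invariant set containing a given point is separable. We may therefore assume that $\M$ has a dense sequence $\{z_i\}_i$. For $A\subset\M$, let $\mu(A)$ be the infimum of all $t>0$ such that finitely many balls $B(z,t)$, $z\in\M$, cover $A$. As the convex hull of finitely many centers is a compact subset of $\M$, we have $\mu(\overline{\conv}A)=\mu(A)$.

Let $s<\mu(f(A))$ and $t>\mu(A)$. Choose $a_n\in A$ with $\norm{f(a_n)-z_i}>s$ for $i\le n$. After passing to a subsequence, $a_n\wc a\in\M$, and all $a_n$ lie in one ball $B(z,t)$. By density, \NE, and \eqref{eq:Opial},
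\[
s\le\liminf_n\norm{f(a_n)-f(a)}\le\liminf_n\norm{a_n-a}\le\liminf_n\norm{a_n-z}\le t.
\]
Hence $\mu(f(A))\le\mu(A)$. For $\epsilon\in(0,1)$, the mapping $h:=(1-\epsilon)f+\epsilon z_1$ thus satisfies $\mu(h(A))\le(1-\epsilon)\mu(A)$.

By weak compactness, there is a minimal non-empty closed convex $h$-invariant set $A$. Then $A=\overline{\conv}\,h(A)$, so $\mu(A)=0$ and $A$ is compact. Schauder's theorem yields a fixed point of $h$, whose residual is at most $\epsilon d_\M$. Letting $\epsilon\to0$, we find $\xi_n\wc\xi$ with $r(\xi_n)\to0$. By \NE, we have $\liminf_n\norm{\xi_n-f(\xi)}\le\liminf_n\norm{\xi_n-\xi}$, and \eqref{eq:Opial} gives $f(\xi)=\xi$.
\end{proof}

\section{Weak convergence of asymptotically regular iterations}

\subsection{Non-expansive mappings that follow an orbit}
Under \LN, the iterates $g_\tau^k$ need not be non-expansive on the convex hull of any tail of an orbit. The central observation of this paper is that $g_\tau^k\circ J$ is non-expansive there, and that inserting $J$ causes an error that is independent of $k$.

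\begin{proposition}\label{prop:T}
Let $f:\M\to\M$ satisfy \LN, and let $\tau\in[0,1)$. Suppose that $\Sigma_\tau(x_0)$ is asymptotically regular and lies in a bounded convex set $\K\subset\M$. Then there are $N\ge0$ and a mapping $J$ as in Proposition~\ref{prop:J} such that all mappings $T_k:=g_\tau^k\circ J$, $k\ge0$, are non-expansive on $\K$, fix every point of $\Fix(J)$, and satisfy
\begin{equation}\label{eq:shadow}
\norm{T_k(x_n)-x_{n+k}}\le\lambda r(x_n)\qquad\forall n\ge N.
\end{equation}
In particular, $\Fix(J)\subset\Lambda(\Sigma_\tau(x_0))$.
\end{proposition}

\begin{proof}
Write $g=g_\tau$. If $r(x)\le\rho$, then $g(x)\in B(x,\rho)$, and so
\begin{equation}\label{eq:mono}
r(g(x))\le\norm{f(g(x))-f(x)}+\norm{f(x)-g(x)}\le(1-\tau)r(x)+\tau r(x)=r(x).
\end{equation}
Furthermore, $g$ maps $B(x,\rho)$ non-expansively into $B(g(x),\rho)$. By induction,
\begin{equation}\label{eq:gk}
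g^k\text{ is non-expansive on }B(x,\rho)\text{ whenever }r(x)\le\rho.
\end{equation}

Choose $N$ such that $\lambda r(x_n)\le\rho/3$ for $n\ge N$, and apply Proposition~\ref{prop:J} with $a=x_N$. If $z,z'\in\K$ and $\norm{z-z'}\le\rho$, then $J(z')\in B(J(z),\rho)$. Hence \eqref{eq:J} and \eqref{eq:gk} give $\norm{T_k(z)-T_k(z')}\le\norm{z-z'}$. By convexity, $T_k$ is non-expansive on $\K$. It fixes the points of $\Fix(J)$ because $\Fix(J)\subset\Fix(f)$.

Next, we claim that $\norm{J(x_n)-x_n}\le\lambda r(x_n)$ for $n\ge N$. This holds for $n=N$. If it holds for $n$, then
\[
\norm{J(x_{n+1})-x_{n+1}}\le\lambda r(x_n)+2\norm{x_{n+1}-x_n}\le3\lambda r(x_n)\le\rho,
\]
and \eqref{eq:gap} gives the claim for $n+1$. Now \eqref{eq:shadow} follows from \eqref{eq:gk} with $x=x_n$. For $p\in\Fix(J)$ we deduce that
\[
\norm{x_{n+k}-p}\le\norm{x_n-p}+\lambda r(x_n)\qquad\forall n\ge N,\ k\ge0.
\]
Letting first $k\to\infty$ and then $n\to\infty$, we obtain $\limsup_n\norm{x_n-p}\le\liminf_n\norm{x_n-p}$.
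\end{proof}

\subsection{A local version of Opial's theorem}
We can now apply the arguments of Opial~\cite{Op} and Reich~\cite{Re} to the mappings $T_k$.

\begin{theorem}\label{thm:local}
Let $\X$ be admissible, let $f:\M\to\M$ satisfy \LN, and let $\tau\in[0,1)$. Then every relatively weakly compact, asymptotically regular orbit $\Sigma_\tau(x_0)$ converges weakly to a fixed point of $f$.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:T} with $\K=\overline{\conv}\,\Sigma_\tau(x_0)$. By \eqref{eq:shadow} with $k=0$, we have $\norm{J(x_n)-x_n}\to0$. It suffices to show that all weak accumulation points of the orbit lie in $\Fix(J)$ and coincide.

First let $\X$ be an Opial space. If $x_{n_j}\wc p$, then
\[
\liminf_j\norm{x_{n_j}-J(p)}=\liminf_j\norm{J(x_{n_j})-J(p)}\le\liminf_j\norm{x_{n_j}-p},
\]
so $p\in\Fix(J)\subset\Lambda(\Sigma_\tau(x_0))$. For two distinct weak accumulation points $p,q$, condition \eqref{eq:Opial} would give $\lim_n\norm{x_n-p}<\lim_n\norm{x_n-q}$ as well as the reverse inequality.

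Now let $\X$ be uniformly convex with a Fr\'echet differentiable norm. Browder's demiclosedness principle~\cite{Bro} states that, for a non-expansive mapping $J$ from a bounded closed convex subset of $\X$ into $\X$, the relations $y_n\wc y$ and $y_n-J(y_n)\to0$ imply $J(y)=y$. So again all weak accumulation points lie in $\Fix(J)$. Suppose that $p\ne q$ are two of them; then $\ell:=\lim_n\norm{x_n-p}>0$. Fix $t\in(0,1)$, put $u_n:=tx_n+(1-t)p\in\K$, and, for arbitrary integers $k_n\ge0$, let
\[
v_n:=\frac{T_{k_n}(u_n)-p}{t},\qquad w_n:=\frac{x_{n+k_n}-T_{k_n}(u_n)}{1-t}.
\]
Proposition~\ref{prop:T} shows that $\limsup_n\norm{v_n}\le\ell$, $\limsup_n\norm{w_n}\le\ell$, and $\norm{tv_n+(1-t)w_n}\to\ell$. By uniform convexity,
\[
T_{k_n}(u_n)-u_{n+k_n}=t(1-t)(v_n-w_n)\to0.
\]
Hence $\epsilon_n:=\sup_k\norm{T_k(u_n)-u_{n+k}}\to0$. Since $\norm{u_{n+k}-q}\le\norm{u_n-q}+\epsilon_n$, the limit of $\norm{u_n-q}$ exists. If $\varphi$ denotes the derivative of the norm at $p-q$, then
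\[
\norm{u_n-q}=\norm{p-q}+t\varphi(x_n-p)+o(t)\qquad(t\to0),
\]
uniformly in $n$. Comparing subsequences with weak limits $p$ and $q$, we find that $t\varphi(q-p)=o(t)$. This contradicts $\varphi(q-p)=-\norm{p-q}$.
\end{proof}

\begin{example}
The Lipschitz constant $1$ in \LN\ cannot be replaced by constants that tend to $1$ as $\rho\to0$, however fast. Let $\omega:(0,\infty)\to(0,1]$ be non-decreasing. For $|z|\le1$ and small $\epsilon>0$, put
\[
c(z):=\epsilon\int_0^zu^4\omega(|u|/2)\,du,\qquad b(z):=\cos\frac1{z-c(z)}-\cos\frac1z,\qquad b(0):=0.
\]
The function $b$ is continuous, and $|b'|\le C(z^{-4}|c|+z^{-2}|c'|)$ almost everywhere, with an absolute constant $C$. For small $\epsilon$, the Lipschitz constants of $b$ and $c$ on $\{|z|\le2\rho\}$ therefore add up to at most $\omega(\rho)$. On the Euclidean square $\M=[-1,1]^2$, define
\[
f(a,z):=\bigl(P(a+b(z)),\,c(z)-z\bigr),
\]
where $P$ is the projection onto $[-1,1]$. Since $r(a,z)\ge|z|$, the mapping $f$ is $(1+\omega(\rho))$-Lipschitz on $B(x,\rho)$ whenever $r(x)\le\rho$, for every $\rho>0$. The Picard iterates of $(\cos1,1)$ have the form $(\cos(1/z_n),z_n)$, where $1/|z_n|\to\infty$ with increments tending to zero. This orbit is asymptotically regular and divergent.
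\end{example}

\subsection{Mappings that leave their domain}
The inclusion $f(\M)\subset\M$ was used to construct $J$ and to iterate $g_\tau$ away from the orbit. Uniform convexity allows a more direct argument, in the spirit of \cite{Ki79,KM,BKR}.

\begin{proposition}\label{prop:uc}
Let $\X$ be a uniformly convex Opial space, and let $f:\M\to\X$ satisfy \LN. Then every bounded, asymptotically regular orbit $\Sigma_\tau(x_0)\subset\M$ converges weakly to a fixed point of $f$.
\end{proposition}

\begin{proof}
Let $d$ be the diameter of the orbit. We use two known consequences of uniform convexity. First, for each $\epsilon>0$ there is $\epsilon'>0$ such that a non-expansive mapping on a segment of length at most $d$, with residuals at most $\epsilon'$ at the endpoints, has residual at most $\epsilon$ on the whole segment; cf.~\cite{Bro}. Second, there is an integer $m$ such that, for every set $A$ of diameter at most $d$, each point of $\conv A$ lies within $\rho/4$ of a convex combination of $m$ points of $A$. This is the convex approximation property of Bruck~\cite{Bru}. Applying the first fact $m-1$ times, we obtain $\eta\in(0,\rho/2]$ with the following property: if $r\le\eta$ on such a set $A\subset\M$, and $f$ is non-expansive on $\conv A$, then $r\le\rho/2$ at all convex combinations of $m$ points of $A$, and hence $r\le\rho$ on $\conv A$.

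Choose $N$ with $r(x_n)\le\eta$ for $n\ge N$, and let $C_n:=\conv\{x_N,\dots,x_n\}$. Suppose that $r\le\rho$ on $C_n$. Every point of $C_{n+1}$ lies within $\norm{x_{n+1}-x_n}\le\rho/2$ of $C_n$. By \LN\ and convexity, $f$ is non-expansive on $C_{n+1}$, and so $r\le\rho$ on $C_{n+1}$. By induction, $r\le\rho$ on $\bigcup_nC_n$. By \LN\ again, $f$ is non-expansive on the closure of this union. Consequently, \eqref{eq:Opial} shows that each weak accumulation point $p$ is a fixed point, and $\norm{x_n-p}$ is non-increasing for $n\ge N$. By \eqref{eq:Opial}, there is only one such $p$.
\end{proof}

If \NE\ and \eqref{eq:key} are retained, one can instead weaken the asymptotic regularity in \cite[Thm.~3.6]{Wi}. For non-expansive mappings, criteria of the following kind are classical; see \cite{Em} and the references there.

\begin{proposition}\label{prop:war}
Let $\X$ be an Opial space, let $\M$ be weakly compact, and let $f:\M\to\X$. Suppose that $\Sigma_0(x_0)\subset\M$ satisfies \eqref{eq:key}, and that \NE\ holds whenever $y$ is a weak accumulation point of this orbit. Then the orbit converges weakly to a fixed point if and only if $x_{n+1}-x_n\wc0$.
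\end{proposition}

\begin{proof}
Necessity is clear. Conversely, let $p$ be a weak accumulation point, and let $\ell$ be the infimum of $\liminf_j\norm{x_{n_j}-p}$ over all subsequences with $x_{n_j}\wc p$. The weak closure of the orbit is a weakly compact subset of a separable space, and hence weakly metrizable. A diagonal argument thus gives a subsequence with $x_{n_j}\wc p$ and $\norm{x_{n_j}-p}\to\ell$. Since also $x_{n_j+1}\wc p$, we obtain
\[
\liminf_j\norm{x_{n_j+1}-f(p)}\le\ell\le\liminf_j\norm{x_{n_j+1}-p},
\]
and so $f(p)=p$. Uniqueness of $p$ follows from \eqref{eq:key} and \eqref{eq:Opial}.
\end{proof}

\section{Application to averaged iterations}\label{sc:av}

We return to condition \WC\ and state the main result.

\begin{theorem}\label{thm:main}
Let $\M$ be a bounded, closed and convex subset of a Banach space $\X$. Let $f:\M\to\M$ be continuous and satisfy \WC, and let $\tau\in(0,\delta]$.
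\begin{enumerate}[\upshape(a)]
\item Every orbit $\Sigma_\tau(x_0)$ is asymptotically regular and satisfies \eqref{eq:key}. Moreover, $\Fix(f)=\Fix(J)$ for some non-expansive mapping $J:\M\to\M$.
\item If $\X$ is admissible and $\M$ is weakly compact, then $\Sigma_\tau(x_0)$ converges weakly to a fixed point of $f$ for every $x_0\in\M$.
\item If $\X$ is a uniformly convex Opial space, then the convergence in \textup{(b)} also holds for continuous $f:\M\to\X$ with \WC, for every orbit in $\M$ with $r(x_n)\le d_\M$ for all $n$.
\end{enumerate}
\end{theorem}

The bound on $r(x_n)$ in (c) is automatic if $f(x_n)\in\M$, and it is also used in the proof of \cite[Thm.~4.1]{Wi}. We need two lemmas. The first is \cite[Lem.~4.2]{Wi}, which goes back to \cite{Is}; we include a short proof.

\begin{lemma}\label{lem:ar}
For $\tau\in(0,1)$, every bounded orbit $\Sigma_\tau(x_0)$ that satisfies \eqref{eq:flat} is asymptotically regular.
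\end{lemma}

\begin{proof}
Let $u_n:=f(x_n)-x_n=(x_{n+1}-x_n)/(1-\tau)$ and $\ell:=\limsup_n\norm{u_n}$. Since $u_{n+1}-\tau u_n=f(x_{n+1})-f(x_n)$, we have $\limsup_n\norm{u_{n+1}-\tau u_n}\le(1-\tau)\ell$. Choose $n_k\to\infty$ and functionals $\varphi_k$ of norm one with $\varphi_k(u_{n_k})\to\ell$. If $\varphi_k(u_{n_k-j})\to\ell$ for some $j\ge0$, then $\liminf_k\tau\varphi_k(u_{n_k-j-1})\ge\tau\ell$, so the same holds for $j+1$. Therefore $\varphi_k(x_{n_k}-x_{n_k-j})\to(1-\tau)j\ell$ for every $j$, and boundedness forces $\ell=0$.
\end{proof}

\begin{lemma}\label{lem:flat}
If $f:\M\to\X$ is continuous and satisfies \WC, then it satisfies \LN\ with $\rho=\delta d_\M/8$.
\end{lemma}

\begin{proof}
Let $y\ne y'$ be such that $r(y)$, $r(y')$ and $\norm{y-y'}$ are at most $4\rho$. Then $\norm{y'-f(y)}$ and $\norm{y-f(y')}$ are at most $\delta d_\M$. Applying \WC\ to the sequence $y,y',y,y',\dots$, we get
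\begin{equation}\label{eq:pair}
\norm{f(y)-f(y')}\le\norm{y-y'}.
\end{equation}
Now let $r(x)\le\rho$ and $y\in B(x,\rho)$. If $r(y)\le4\rho$, then \eqref{eq:pair} gives $r(y)\le r(x)+2\norm{y-x}\le3\rho$. So the continuous function $r$ omits the interval $(3\rho,4\rho]$ on the connected set $B(x,\rho)$. Hence $r\le3\rho$ on this ball, and \eqref{eq:pair} applies to any two of its points.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In all three parts, $\norm{x_{n+1}-f(x_n)}=\tau r(x_n)\le\delta d_\M$. If the orbit were not asymptotically regular, then \WC\ would give \eqref{eq:flat}, contradicting Lemma~\ref{lem:ar}. By Lemma~\ref{lem:flat}, condition \LN\ holds. Thus (b) follows from Theorem~\ref{thm:local}, and (c) from Proposition~\ref{prop:uc}.

To finish the proof of (a), apply Proposition~\ref{prop:T} with $\K=\M$. It remains to show that every $p\in\Fix(f)$ belongs to $\Fix(J)$. Let $S$ be the segment $[x_0,p]$, and let
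\[
U_n:=\{x\in S:\lambda r(g_\tau^n(x))<\rho/3\}.
\]
These sets are open in $S$, they increase with $n$ by \eqref{eq:mono}, and they cover $S$ because every orbit is asymptotically regular. By compactness, $U_n=S$ for some $n\ge N$. In view of \eqref{eq:gap}, the continuous function
\[
S\ni x\mapsto\norm{J(g_\tau^n(x))-g_\tau^n(x)}
\]
omits the interval $(\rho/3,\rho]$. By \eqref{eq:shadow}, its value at $x_0$ is at most $\rho/3$. Hence $\norm{J(p)-p}\le\rho/3$, and \eqref{eq:gap} gives $\norm{J(p)-p}\le\lambda r(p)=0$.
\end{proof}

\begin{remark}
By part (a), a continuous self-map with \WC\ has a fixed point as soon as all non-expansive self-maps of $\M$ do. According to the recent preprint~\cite{OA}, this is the case in every reflexive space. Nothing else in this paper depends on that preprint.
\end{remark}

Theorem~\ref{thm:local} also covers the boundary condition of \cite{Ki79,KM,BKR}, without uniform convexity.

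\begin{corollary}\label{cor:Kirk}
Let $D$ be a bounded open subset of a reflexive Opial space $\X$, and let $f:\overline D\to\X$ be continuous, and locally non-expansive on $D$. Suppose that $x_0\in D$ satisfies $r(x_0)<r(x)$ for all $x\in\partial D$. Then, for every $\tau\in(0,1)$, the orbit $\Sigma_\tau(x_0)$ stays in $D$ and converges weakly to a fixed point of $f$ in $D$.
\end{corollary}

\begin{proof}
We may assume that $\sigma:=r(x_0)>0$. If a half-open segment $[x,y)$ lies in $D$, then $\norm{f(y)-f(x)}\le\norm{y-x}$. If, in addition, $r(x)\le\sigma$ and $y\in[x,f(x)]$, then $r(y)\le r(x)$ as in \eqref{eq:mono}, so $y\notin\partial D$. By induction, the segments $[x_n,f(x_n)]$ lie in $D$, and Lemma~\ref{lem:ar} shows that the orbit is asymptotically regular.

Similarly, if $[x,y)\subset D$, $r(x)\le\sigma/3$, and $\norm{y-x}\le\sigma/3$, then $r(y)\le\sigma$, so $y\notin\partial D$. Hence the closed ball of radius $\sigma/3$ around such a point $x$ lies in $D$. Extend $f$ by $f(x):=x+e$ for $x\notin\overline D$, where $\norm e=\sigma$. The extension satisfies \LN\ on $\M=\X$ with $\rho=\sigma/3$, and it has no fixed points outside $D$. Theorem~\ref{thm:local} applies.
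\end{proof}

The next example shows that Theorem~\ref{thm:main} reaches mappings that are not covered by \cite{Wi}, and that it cannot be obtained by restricting $f$ to a closed convex set on which $f$ is non-expansive. We use that every subspace of an $\ell_2$-sum of finite-dimensional spaces is an Opial space; indeed, $u_n\wc0$ implies $\norm{u_n+z}^2-\norm{u_n}^2\to\norm z^2$ in such a sum.

\begin{example}
By \cite{GL}, there is a non-expansive self-map $T$ of a bounded closed convex set $C\subset\ell_2$ with an orbit $y_{n+1}=(y_n+Ty_n)/2$ that converges weakly but not in norm. After translating and rescaling, $y_n\wc0\in C$ and $\norm{y_n}\to1$. By the Gram--Schmidt process, we can choose the orthonormal basis $\{e_j\}_j$ so that $y_{n_k}-e_{2k}\to0$ along a subsequence. On $\X=\ell_2\times\ell_2$, use the norm
\[
\norm{(y,t)}^2:=\sum_j\max\{|y^j|,|t^j|\}^2.
\]
The mapping $\Psi(y):=(y,(\dist(y^j,\mathbb Z))_j)$ is an isometry from $\ell_2$ into $\X$. Let $G:=\Psi(C)$, $\M:=\overline{\conv}\,G$, $\delta:=1/(20d_\M)$, and $\tau\in(0,\delta]$. Define the non-expansive mapping $R:C\to C$ by $\tau I+(1-\tau)R=(I+T)/2$.

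Let $\{x_n\}_n$ be the orbit \eqref{eq:it} of the non-expansive mapping $(y,t)\mapsto\Psi(Ry)$, starting at $\Psi(y_0)$. The first component of $x_n$ is $y_n$, and $\dist(x_n,G)\le1/20$. By Lemma~\ref{lem:ar}, we have $x_{n_k}-(e_{2k},0)\to0$. Since $\dist((e_{2k}/2,0),G)\ge1/4$, we may discard finitely many indices so that the points $u_k:=x_{n_k}/2$ have distance at least $1/5$ from $G$ and from each other. For $x=(y,t)\in\M$, put
\[
f(x):=\Psi(\theta(x)Ry),\qquad\theta(x):=\min\bigl\{1,10\inf\nolimits_k\norm{x-u_k}\bigr\}^{1/2}.
\]
Then $f$ is continuous, takes values in $G$, and is non-expansive within distance $1/10$ of $G$, where $\theta=1$. Hence \WC\ holds, and $\{x_n\}_n$ is also an orbit for $f$.

The closed convex hull of any tail of this orbit contains $0$, and therefore the points $u_k+sx_{n_j}$ for large $k,j$ and $0\le s\le1/2$. As $j\to\infty$, these points tend weakly to $u_k$, and their distance from $u_k$ tends to $s$. However, $f(u_k)=0$, whereas for small $s$ and large $k,j$ we have $\norm{R(y_{n_k}/2+sy_{n_j})}\ge2/5$, and so $\norm{f(u_k+sx_{n_j})}\ge\sqrt s$. On each of these hulls, $f$ and $g_\tau$ thus violate \NE\ and are not Lipschitz continuous.
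\end{example}

We conclude by showing that the continuity and the self-map property in Theorem~\ref{thm:main}(b) are both needed.

\begin{example}
On $\M=[0,1]$, let $f=0$ on $(0,1/2)$ and $f=1$ elsewhere. If $\limsup_n|y_{n+1}-f(y_n)|\le1/4$, then $f(y_n)$ is eventually constant, so \WC\ holds with $\delta=1/4$. For $\tau>0$ and $0<x_0<1/2$, the iterates $\tau^nx_0$ tend to $0\notin\Fix(f)$.
\end{example}

\begin{example}\label{ex:nonself}
We construct, in a reflexive Opial space, a mapping $f:\M\to\X$ and a weakly divergent orbit that satisfy all hypotheses of \cite[Thm.~4.1]{Wi} except \eqref{eq:key}.

\emph{The space and the set.}
For $x=(a,y)$ in the Hilbert space $H=\mathbb R\times\ell_2(\mathbb Z)$, let $P_kx:=(y_{k-2},\dots,y_{k+2})$, with Euclidean norm $|P_kx|$. Equip $\X=H\times\ell_2(\mathbb Z)$ with the norm
\[
\norm{(x,t)}^2:=a^2+\frac15\sum_k\max\{|P_kx|,|t_k|\}^2.
\]
This is a reflexive Opial space that contains $H=H\times\{0\}$ isometrically. Let $p_k:=((-1)^k,e_k)\in H$ and $\M:=\overline{\conv}\{p_k:k\ge0\}$. The points of $\M$ satisfy
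\begin{equation}\label{eq:simplex}
y_j\ge0,\qquad\Bigl|a-\sum\nolimits_j(-1)^jy_j\Bigr|\le1-\sum\nolimits_jy_j.
\end{equation}
Round off all corners of the polygon through the points $p_k$, $k\in\mathbb Z$, slightly and congruently. This gives a smooth embedded curve $\Gamma(s)$, parametrized by arc length, each point of which is a convex combination of three consecutive vertices. Let $\Gamma_k$ be the part of the curve on which $y_k>0$. Then
\begin{equation}\label{eq:window}
\norm{x-q}\le7|P_k(x-q)|\qquad\forall x\in\M,\ q\in\Gamma_k.
\end{equation}
Indeed, let $\epsilon:=\sqrt5\,|P_k(x-q)|$. The entries of $P_kx$ add up to at least $1-\epsilon$, so by \eqref{eq:simplex} both components of $x-q$ have norm at most $2\epsilon$.

\emph{A slow motion along the curve.}
The curve is periodic up to an isometry of $H$. Hence, on a tube of fixed radius, the parameter $s=s(x)$ of the nearest point is smooth with bounded derivatives. We shift the parameter so that $s\ge0$ at the points of $\M$ in this tube. For $\eta>0$ and $L:=1+\sup\norm{\Gamma''}^2$, let
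\[
v(x):=\Gamma(s+\eta e^{-s})-\Gamma(s)-\eta Le^{-s}(x-\Gamma(s)).
\]
Uniformly for $s\ge0$, we have $v'(x)=\eta e^{-s}\bigl(A_s+O(\eta+\dist(x,\Gamma))\bigr)$, where
\[
A_s(\alpha\Gamma'(s)+w)=\alpha(\Gamma''(s)-\Gamma'(s))-Lw,\qquad w\perp\Gamma'(s).
\]
The operators $A_s$ are uniformly bounded, and $\langle A_su,u\rangle\le-\norm u^2/2$ by the choice of $L$. We can therefore fix $\kappa\in(0,1/100)$, and then $\eta$, so small that on every set $B(q,14\kappa)$, $q\in\Gamma$,
\begin{equation}\label{eq:v}
2\norm v\le\beta:=\kappa/100,\qquad I+cv\text{ is non-expansive for }0\le c\le2.
\end{equation}

\emph{The mapping.}
Let $\theta:[0,\infty)\to[0,1]$ be Lipschitz, equal to $1$ on $[0,\kappa/2]$, and equal to $0$ on $[\kappa,\infty)$. For $x\in\M$, put
\[
D_k(x):=\dist(P_kx,P_k\Gamma_k),\qquad\chi(x):=\max_k\theta(D_k(x)).
\]
Each $D_k$ is weakly continuous. If $D_k(x)\le\kappa$, then the entries of $P_kx$ add up to more than $1/2$; hence any two such indices $k$ differ by at most $4$. Let $\delta:=\beta/(2d_\M)$ and $\tau\in(0,\delta]$. Define $f:=\Psi\circ h$, where
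\[
h(x):=x+\frac{\chi(x)v(x)}{1-\tau},\qquad
\Psi(x):=\Bigl(x,\bigl((\dist(P_kx,P_k\Gamma)-\kappa/8)_+\bigr)_k\Bigr),
\]
and $h(x):=x$ if $\chi(x)=0$. By \eqref{eq:window}, $h$ is well defined, and $\Psi:H\to\X$ is an isometry.

\emph{Condition \WC.}
It suffices to show that $x,x'\in\M$ and $\norm{x'-f(x)}\le\beta$ imply $\norm{h(x)-h(x')}\le\norm{x-x'}$. For such points, $\norm{x-x'}\le2\beta$, and
\[
\dist(P_kx,P_k\Gamma)\le\kappa/8+\sqrt5\,\beta+\beta<\kappa/4\qquad\forall k.
\]
The case $\chi(x)=\chi(x')=0$ is trivial. Otherwise $\dist(x,\Gamma)\le8\kappa$, so $x$ has a coordinate $y_k\ge1/4$. A point $q\in\Gamma$ with $|P_k(x-q)|<\kappa/4$ then belongs to $\Gamma_k$. Hence $\chi(x)=\chi(x')=1$ and $x,x'\in B(q,14\kappa)$, and \eqref{eq:v} applies.

\emph{Condition \NE.}
To verify \NE\ for $f$ and $g_\tau$, it suffices to show that every sequence $z_n\wc z$ in $\M$ has a subsequence with $\norm{h(z_n)-h(z)}\le\norm{z_n-z}+o(1)$. Suppose first that, for each $k$, we have $D_k(z_n)\ge\kappa$ for all large $n$. Then $\chi(z)=0$, and $s(z_n)\to\infty$ along the indices with $\chi(z_n)>0$. Thus $h(z)=z$ and $h(z_n)-z_n\to0$. Otherwise, $D_k(z_n)<\kappa$ for a fixed $k$ along a subsequence. Then $D_k(z)\le\kappa$ and $\chi(z_n)\to\chi(z)$. By \eqref{eq:window}, the points $z$ and $z_n$, for large $n$, lie in one set $B(q,14\kappa)$. The claim follows from \eqref{eq:v} with $c=\chi(z)/(1-\tau)$.

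\emph{The orbit.}
For large $s$, we have $\Gamma(s)\in\M$ and $g_\tau(\Gamma(s))=\Gamma(s+\eta e^{-s})$. An orbit starting at such a point stays in $\M$, and its parameters tend to infinity with steps that tend to zero. Its first coordinate oscillates, so it does not converge weakly.
\end{example}

\end{document}
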